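# Minimax estimation of polarization in time-varying networks: the exact value of node-domain smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the network polarization score used by Lee, Li and Rothman can be estimated at a given time. The data are $m$ equally spaced snapshots of a network with $n$ nodes and known sparsity $\rho$, and we write $d=nm\rho$. Suppose the graphon is $\beta$-Hölder in time and piecewise Lipschitz in the latent variables, and the denominator of the score is bounded below. For large $n,m,d$, the minimax absolute error at the least favorable time is of order
$$m^{-\beta}+(nd)^{-\frac{\beta}{2\beta+1}}+d^{-\frac{2\beta}{2\beta+1}}(\log\log d)^{\frac{\beta+1}{2\beta+1}} .$$
Without any node-domain assumption, the only change is that $\log\log d$ becomes $\log d$. We also find the exact rate when the estimator is confined to a time window at least as wide as the usual bandwidth. In a sparse regime, a polynomially short window suffices under node-domain smoothness, while without it the window must have inverse polylogarithmic length. The main lower bound uses two explicit graphons that hide independent block structures at many time scales.

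## 1 Introduction

A sequence of network snapshots is often reported through one summary curve. In their analysis of the U.S. Senate, Lee, Li and Rothman (2026) plot a polarization score $R^2(t)$, motivated by Mehlhaff (2024). It is the share of the variation in the edge probabilities at time $t$ that is explained by party composition. They compute it from an estimate of the probability matrix, obtained by smoothing first over time and then over nodes. We ask how accurately such a score can be estimated, and how much the node-domain assumption contributes.

We work in their model, in which a graphon is $\beta$-Hölder in time and piecewise Lipschitz in the latent positions. Put $d=nm\rho$ and $s=\beta/(2\beta+1)$. Lee, Li and Rothman state no rate for the score. Their Frobenius bound (their Corollary 1) implies that the plug-in error is at most of order
$$\{\log(nm)/(\rho d)\}^{s/2}\qquad\text{or}\qquad\{\log(nm)/(m\rho)\}^{s}\tag{1}$$
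in their first and second regime, respectively, provided the denominator of the score is bounded below.

Minimax theory for graphons has concentrated on the probability matrix itself. Gao, Lu and Zhou (2015) and Klopp, Tsybakov and Verzelen (2017) treat a single network in Frobenius loss, and Zhang, Levina and Zhu (2017) treat row-wise loss. Pensky (2019) studies dynamic graphons under a time-averaged loss. These results do not determine the difficulty of a quadratic functional at one instant.

The closest results concern functional data. Cai and Yuan (2010) observed that smooth sample paths give a covariance function with tensor-product smoothness, and obtained nearly univariate rates in integrated loss. For a common design, Cai and Yuan (2011) and Berger and Holzmann (2024) give optimal rates for the mean and the covariance. Those rates contain analogues of our first two terms. At a fixed noise level, products of observation errors are negligible. In sparse networks they dominate, and the fact that the edge trajectories are generated by only $n$ latent positions starts to matter.

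Our main result is the rate displayed in the abstract, with matching upper and lower bounds. It is one case of a formula that also covers graphons with no node regularity, block models with $K$ communities for $K_0\le K\le\min(n^{1/3},d)$, and restricted observation windows. Here $K_0$ is a large constant. For example, let $\beta=3$, $m=n^{1/3}$ and $\rho=n^{-1/3}$. Then (1) is $n^{-1/7}$ up to a logarithm, whereas the minimax rate is $n^{-6/7}(\log\log n)^{4/7}$. Our estimator uses $\rho$ and $\beta$, and the version that attains the iterated logarithm includes a combinatorial least squares step.

The estimator combines known ideas: block least squares, the hyperbolic cross of Smolyak (1963), and second-order correction of a pilot estimate (Bickel and Ritov, 1988; Robins et al., 2008). The main work is in the lower bound. Banks et al. (2016) showed by a second moment argument that block models with many communities can remain undetectable up to a signal strength logarithmic in the number of communities. We prove a nonasymptotic statement of this kind for an explicit kernel over $\mathbb F_2$, and then superpose a growing number of such kernels at different time scales. Kernels built from forms over $\mathbb F_2$ are classical in extremal combinatorics (Thomason, 1989). Bangachev and Bresler (2023) study indistinguishability for other algebraic latent structures.

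Section 2 describes the model and the estimator. Section 3 states the bounds, and Section 4 discusses their limitations. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Time-varying graphon model and the polarization score

**Definition 1.** Let $f:[0,1]^3\to[0,1]$ be measurable and symmetric in its first two arguments, and let $\rho\in(0,1]$. Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$. For a pair $e=\{i,j\}$ of distinct nodes, put $\theta_e(u)=f(\xi_i,\xi_j,u)$. Given the latent positions, we observe independent variables
$$A_e^{(t_k)}\sim\mathrm{Bernoulli}\{\rho\,\theta_e(t_k)\},\qquad t_k=k/m,\quad k=1,\dots,m.$$
We also observe a status $\sigma(\xi_i)$ for every node, where $\sigma:[0,1]\to\{1,2,3\}$ is measurable.

In the Senate application the statuses are the three party compositions of a state at the time of interest. Lee, Li and Rothman also normalize $\max f=1$. Our upper bounds do not need this, and the graphons in our lower bounds satisfy it.

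Fix $t\in[0,1]$ and write $\theta=\theta(t)\in\mathbb R^N$, where $N=\binom n2$. We use the normalized inner product $\langle x,y\rangle=N^{-1}\sum_e x_ey_e$ and its norm $\|\cdot\|$. The statuses of their endpoints divide the pairs into at most six groups. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each group, and let $\Pi_0$ project onto the constant vectors.

**Definition 2.** The total variance, the between-group variance and the polarization score are
$$V=\|\theta\|^2-\|\Pi_0\theta\|^2,\qquad B=\|\Pi\theta\|^2-\|\Pi_0\theta\|^2,\qquad R^2=B/V .$$

This is the score of Lee, Li and Rothman, evaluated at the true edge probabilities. The difficult ingredient is $Q=\|\theta\|^2$. Throughout, we write
$$\mu=m\rho,\qquad d=n\mu,\qquad \nu=\frac1{2\beta+1},\qquad s=\beta\nu ,$$
so that $\nu+2s=1$. Let $\ell$ be the largest integer strictly below $\beta$, and let $c_0=3(\ell+1)$.

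### 2.2 Estimation by multi-scale smoothing

Divide the snapshots into three folds $p=0,1,2$ according to $k \bmod 3$.

**Step 1: Temporal smoothing.** For a bandwidth $a\in[c_0/m,1]$, put $q=\lfloor ma/c_0\rfloor$. Each fold has $q(\ell+1)$ consecutive time points within distance $a$ of $t$. Split them into $q$ arithmetic progressions of length $\ell+1$ and step $3q/m$. On each progression, interpolate $A^{(t_k)}/\rho$ by a polynomial of degree at most $\ell$ and evaluate it at $t$. The average of these $q$ values is
$$X_a^p=\rho^{-1}\sum_k w_k^p(a)\,A^{(t_k)}\in\mathbb R^N .$$
For $a<c_0/m$, set $X_a^p=X^p_{c_0/m}$.

**Step 2: Node-domain smoothing.** Let $M=\lceil d^s\rceil$. Let $\mathcal S$ be the set of vectors $v_{\{i,j\}}=\Theta_{z_iz_j}$, where $z\in\{1,\dots,K'\}^n$ and $\Theta$ is a symmetric $K'\times K'$ matrix with entries in $\{0,1/M,\dots,1\}$. For a base bandwidth $h$, the pilot estimate is
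$$\hat\theta\in\arg\min_{v\in\mathcal S}\|X_h^0-v\| .$$
When this step is omitted, we set $\hat\theta=0$.

**Step 3: Multi-scale correction.** For $p=1,2$ and $j\ge1$, put
$$\tilde X_a^p=X_a^p-\hat\theta,\qquad D_j^p=X^p_{2^{-j}h}-X^p_{2^{1-j}h}.$$
With two further bandwidths $g_0,g$ and an integer $J$, define $\hat Q=T_1+T_2+T_3$, where
$$\begin{aligned}
T_1&=2\langle\hat\theta,X^1_{g_0}\rangle-\|\hat\theta\|^2,\\
T_2&=\langle\tilde X_h^1,\tilde X_g^2\rangle+\langle\tilde X_g^1,\tilde X_h^2\rangle-\langle\tilde X_h^1,\tilde X_h^2\rangle,\\
T_3&=\sum_{j,k\ge1,\ j+k\le J}\langle D_j^1,D_k^2\rangle .
\end{aligned}$$
Finally, set
$$\hat V=\hat Q-\|\Pi_0X^1_{g_0}\|^2,\qquad \hat B=\|\Pi X^1_{g_0}\|^2-\|\Pi_0X^1_{g_0}\|^2,\qquad \hat R^2=\frac{\hat B}{\max(\hat V,1/20)} .$$

### 2.3 Parameter tuning

Suppose that only snapshots with $|t_k-t|\le H$ may be used. We call $H$ the *horizon*; the choice $H=1$ imposes no restriction. The node-domain class enters through $K'$ and a number $\Lambda\in[1,d]$, both specified in Section 3. Put
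$$H_\Lambda=(\Lambda/d)^\nu,\qquad h=\max\bigl\{c_0/m,\ \min(H,H_\Lambda,\mu^{-\nu})\bigr\}.$$
We use Step 2 exactly when a node-domain assumption is made and $c_0/m<h<1/\mu$. In that case let $b=\{\Lambda/(dh)\}^{1/2}$, and otherwise let $b=1$. The remaining parameters are
$$g_0=(nd)^{-\nu},\qquad g=\{\min(nd,\,b^2d^2h)\}^{-\nu},$$
$$\lambda=1+\log(dh^{2\beta+1}),\qquad J=\bigl\lceil\log_2\{h^2(d^2\lambda)^\nu\}\bigr\rceil .$$

## 3 Theoretical properties: matching upper and lower bounds

Fix $\beta,L_1,L_2>0$ and $\delta\in(0,1/4)$. All constants, including those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on these four numbers.

**Assumption 1** (Hölder smoothness in time). For all $x,y$, the function $f(x,y,\cdot)$ is $\ell$ times differentiable, and
$$|\partial_u^\ell f(x,y,u)-\partial_u^\ell f(x,y,u')|\le L_1|u-u'|^{\beta-\ell}.$$

**Assumption 2** (Piecewise Lipschitz graphon). There is a partition of $[0,1]$ into intervals longer than $\delta$ such that, for every $u$, the function $f(\cdot,\cdot,u)$ is $L_2$-Lipschitz in each argument on each product of two intervals.

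**Assumption 3** (Block model). There is a partition of $[0,1]$ into at most $K$ intervals such that, for every $u$, the function $f(\cdot,\cdot,u)$ is constant on each product of two intervals.

We consider three classes. The second is the class of Lee, Li and Rothman.

| Class | Assumptions | $\Lambda$ | $K'$ |
|---|---|---|---|
| $\mathcal F_{\rm all}$ | 1 | $d$ | Step 2 omitted |
| $\mathcal F_{\rm Lip}$ | 1 and 2 | $\log d$ | $M+\lceil1/\delta\rceil$ |
| $\mathcal F_K$, with $K\le\min(n^{1/3},d)$ | 1 and 3 | $\log K$ | $K$ |

The minimax risk is
$$\mathcal R_t(\mathcal F,H)=\inf_{\tilde R^2}\ \sup_{f\in\mathcal F,\ \sigma}\ \mathrm E\bigl[\,|\tilde R^2-R^2|\;\mathbf 1\{V\ge1/20\}\bigr].$$
The infimum is over all estimators based on the statuses and the snapshots within the horizon. The indicator excludes a degenerate denominator. Define
$$\Psi=m^{-\beta}+(nd)^{-s}+d^{-2s}(\log\Lambda)^{1-s}+d^{-2s}\,\Gamma,\qquad \Gamma=\min\bigl\{H^{-s},(H_\Lambda/H)^{1/2}\bigr\}.\tag{2}$$

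**Theorem 1.** There is a constant $C_0$ such that the following holds. Let $\mathcal F$ be one of the three classes, let $n,m,d,\Lambda\ge C_0$, and let $\max(d^{-\nu},c_0/m)\le H\le1$. The estimators of Section 2 use only snapshots within the horizon. For all $t\in[0,1]$, $f\in\mathcal F$ and $\sigma$,
$$\mathrm E|\hat V-V|\lesssim\Psi,\qquad \mathrm E\bigl[\,|\hat R^2-R^2|\,\mathbf 1\{V\ge1/20\}\bigr]\lesssim\Psi .$$

No estimator improves on this bound by more than a constant factor.

**Theorem 2.** Under the conditions of Theorem 1, suppose that either $\min_k|t-t_k|\ge1/(4m)$, or $m^{-\beta}$ is at most one of the other three terms of (2). Then
$$\mathcal R_t(\mathcal F,H)\gtrsim\Psi .$$
The same lower bound holds for estimating $V$ in absolute loss.

When $H=1$ we have $\Gamma\le1$, and the two theorems give the rates in the abstract. The node-domain class matters when the edges are sparse and the snapshots are frequent.

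**Corollary 1.** Under the conditions of Theorem 1, suppose that $m\rho\le1$ and $m\ge d^{2\nu}$. The following orders hold at every $t\in[0,1]$. Moreover, $\mathcal R_t(\mathcal F,H)\asymp\mathcal R_t(\mathcal F,1)$ if and only if $H\gtrsim H^\star$.

| Class | $\mathcal R_t(\mathcal F,1)$ | $\mathcal R_t(\mathcal F,d^{-\nu})$ | $H^\star$ |
|---|---|---|---|
| $\mathcal F_{\rm all}$ | $d^{-2s}(\log d)^{1-s}$ | $d^{-2s+\nu s}$ | $(\log d)^{-1-1/\beta}$ |
| $\mathcal F_{\rm Lip}$ | $d^{-2s}(\log\log d)^{1-s}$ | $d^{-2s}(\log d)^{\nu/2}$ | $(d^{-1}\log d)^\nu(\log\log d)^{2s-2}$ |
| $\mathcal F_K$ | $d^{-2s}(\log\log K)^{1-s}$ | $d^{-2s}(\log K)^{\nu/2}$ | $(d^{-1}\log K)^\nu(\log\log K)^{2s-2}$ |

Indeed, the first two terms of (2) are then at most $d^{-2s}$, and $H^\star$ solves $\Gamma=(\log\Lambda)^{1-s}$.

The corollary covers snapshots of bounded expected degree. If $\rho=1/n$, $m\le n$ and $\beta=1$, the rate over $\mathcal F_{\rm Lip}$ is $(m^{-1}\log\log m)^{2/3}$. It also covers the example in the introduction, which lies in the first regime of Lee, Li and Rothman.

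When all snapshots are available, Assumption 2 only replaces a logarithm by an iterated logarithm. Its effect on the required horizon is polynomial. Without it, an optimal estimator in this regime must use snapshots at distance of order $(\log d)^{-1-1/\beta}$ from $t$, although the target depends on time $t$ alone.

**Remark 1.** Here is an informal explanation of the iterated logarithm. A component of the graphon at time scale $a$ can have amplitude $a^\beta$, so each node supplies information of order $da^{2\beta+1}$ about it. At the relevant resolution, a latent position carries about $\Lambda$ bits. Components with $da^{2\beta+1}\gg\Lambda$ can be learned and subtracted. About $\log\Lambda$ dyadic scales satisfy $1\le da^{2\beta+1}\le\Lambda$, and each of them can hide its own block structure.

**Remark 2.** Higher smoothness in the latent variables does not remove the iterated logarithm. The graphons that produce it are infinitely differentiable on each piece, and their latent derivatives of any fixed positive order tend to zero. See Case 3 in Appendix A.2.

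## 4 Discussion

We have found the minimax rate, up to constants, for the polarization score in the model of Lee, Li and Rothman, together with its dependence on the horizon.

Step 2 is a combinatorial search. Without it the estimator runs in polynomial time and attains the rate of $\mathcal F_{\rm all}$ on all three classes. We do not know whether a polynomial-time estimator can attain the iterated logarithm. Our results also assume equally spaced, conditionally independent snapshots and known $\rho$ and $\beta$, and they concern one time at a time. Adaptation and the supremum loss over $t$ are not treated here.

## References

Bangachev, K. and Bresler, G. (2023). Random algebraic graphs and their convergence to Erdős–Rényi. arXiv:2305.04802.

Banks, J., Moore, C., Neeman, J. and Netrapalli, P. (2016). Information-theoretic thresholds for community detection in sparse networks. *COLT*; arXiv:1607.01760.

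Berger, M. and Holzmann, H. (2024). Optimal rates for estimating the covariance kernel from synchronously sampled functional data. arXiv:2407.13641.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.

Cai, T. T. and Yuan, M. (2010). Nonparametric covariance function estimation for functional and longitudinal data. Technical report.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* 39.

Gao, C., Lu, Y. and Zhou, H. H. (2015). Rate-optimal graphon estimation. *Ann. Statist.* 43.

Klopp, O., Tsybakov, A. B. and Verzelen, N. (2017). Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.* 45.

Lee, J., Li, T. and Rothman, A. J. (2026). Nonparametric estimation of time-varying network connections by multi-stage smoothing. arXiv:2605.06862.

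Mehlhaff, I. D. (2024). A group-based approach to measuring polarization. *Amer. Polit. Sci. Rev.* 118.

Pensky, M. (2019). Dynamic network models and graphon estimation. *Ann. Statist.* 47.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR* 148.

Thomason, A. (1989). A disproof of a conjecture of Erdős in Ramsey theory. *J. London Math. Soc.* 39.

Zhang, Y., Levina, E. and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika* 104.

## A Appendix: Proof

### A.1 Proof of Theorem 1

Throughout this subsection we condition on the latent positions. Note that $N\mu\asymp nd$ and $N\mu^2\asymp d^2$. For $C_0$ large, the definition of $h$ gives
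$$\max(d^{-\nu},c_0/m)\le h\le H,\qquad \mu h^{2\beta+1}\le1 .\tag{3}$$
If $h=\mu^{-\nu}$, then $\mu\ge1$ and hence $\mu h\ge1$. Therefore
$$c_0/m<h<1/\mu\quad\Longrightarrow\quad h=\min(H,H_\Lambda)\ \text{ and }\ d^{2s}\le dh<n .\tag{4}$$
When Step 2 is used, we have $h\le H_\Lambda$ and $\Lambda\le\log d\le dh$. Thus $h^\beta\le b\le1$ in all cases. It follows that $b^2d^2h\ge d^2h^{2\beta+1}\ge d$, so $g_0\le g\le d^{-\nu}\le h$. In particular, the estimator respects the horizon.

**Lemma 1.** For every fold, every pair $e$ and all $a,a'\in(0,1]$,
$$|\mathrm EX^p_{a,e}-\theta_e|\lesssim a^\beta+m^{-\beta},\qquad |\mathrm{Cov}(X^p_{a,e},X^p_{a',e})|\lesssim\frac1{\mu\max(a,a')} .$$
Consequently,
$$|\mathrm ED^p_{j,e}|\lesssim(2^{-j}h)^\beta,\qquad |\mathrm{Cov}(D^p_{j,e},D^p_{j',e})|\lesssim \frac{2^{\min(j,j')}}{\mu h}.$$

*Proof.* Let $a\ge c_0/m$. Then $q\ge ma/(2c_0)$, so the progressions have step at least $a/(2\ell+2)$. Each Lagrange coefficient is at most $(2\ell+2)^\ell$ in absolute value. Hence $\max_k|w_k^p(a)|\lesssim1/(ma)$ and $\sum_k|w_k^p(a)|\lesssim1$.

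The weights reproduce polynomials of degree $\ell$, so Taylor's formula gives a bias of order $a^\beta$. Since $\mathrm{Var}(A_e^{(t_k)}/\rho)\le1/\rho$, the covariance is at most $\rho^{-1}\max_k|w^p_k(a)|\sum_k|w^p_k(a')|$ in absolute value, and we may take $a\ge a'$. Both stated bounds remain valid for bandwidths below $c_0/m$. Finally, $D_j^p=0$ unless $2^{1-j}h>c_0/m$, and in that case $m^{-\beta}\lesssim(2^{-j}h)^\beta$. ∎

The next lemma follows the least squares argument of Gao, Lu and Zhou (2015) and Klopp, Tsybakov and Verzelen (2017).

**Lemma 2.** $\mathrm E\|\hat\theta-\theta\|^2\lesssim b^2$.

*Proof.* This is trivial if Step 2 is omitted, so suppose it is used. There is $v^*\in\mathcal S$ with $\|v^*-\theta\|\lesssim1/M\le h^\beta$. For $\mathcal F_K$, round the block values. For $\mathcal F_{\rm Lip}$, first refine the partition in Assumption 2 by the multiples of $1/M$.

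By (4), $M^2\lesssim n$. Using also $K\le n^{1/3}$ in the case of $\mathcal F_K$, we get
$$\log|\mathcal S|\le n\log K'+K'^2\log(M+1)\lesssim n\Lambda .$$
Let $Z=X_h^0-\mathrm EX_h^0$. The definition of $\hat\theta$ implies
$$\|\hat\theta-v^*\|^2\le2\|\mathrm EX_h^0-v^*\|\,\|\hat\theta-v^*\|+2\langle Z,\hat\theta-v^*\rangle .$$
For fixed $v\in\mathcal S$, the variable $\langle Z,v-v^*\rangle$ is a sum of independent centered terms. They are bounded by $C/(N\mu h)$ and have total variance at most $C\|v-v^*\|^2/(N\mu h)$. By Bernstein's inequality and a union bound, with probability at least $1-\exp(-x)$,
$$\langle Z,v-v^*\rangle\le\tfrac18\|v-v^*\|^2+C\,\frac{x+\log|\mathcal S|}{N\mu h}\qquad\text{for all }v\in\mathcal S .$$
Since $\|\mathrm EX_h^0-v^*\|\lesssim h^\beta$, integrating over $x$ gives $\mathrm E\|\hat\theta-\theta\|^2\lesssim h^{2\beta}+\Lambda/(dh)\lesssim b^2$. ∎

**Lemma 3.** $\mathrm E|\hat Q-Q|\lesssim m^{-\beta}+(nd)^{-s}+b^\nu(d^2h)^{-s}+d^{-2s}\lambda^{1-s}$.

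*Proof.* Condition on fold 0, which fixes $\hat\theta$. Put $\varphi=\theta-\hat\theta$ and $\varphi^p=\mathrm EX_h^p-\hat\theta$. Then $Q=Q_1+Q_2+Q_3$, where
$$\begin{aligned}
Q_1&=2\langle\hat\theta,\theta\rangle-\|\hat\theta\|^2,\\
Q_2&=\langle\varphi^1,\varphi\rangle+\langle\varphi,\varphi^2\rangle-\langle\varphi^1,\varphi^2\rangle,\\
Q_3&=\langle\theta-\mathrm EX_h^1,\ \theta-\mathrm EX_h^2\rangle .
\end{aligned}$$
We compare $T_i$ with $Q_i$, using Lemma 1 and independence across pairs and folds.

*First term.* The bias is $O(g_0^\beta+m^{-\beta})$ and the variance is $O\{1/(ndg_0)\}$. Hence $\mathrm E|T_1-Q_1|\lesssim m^{-\beta}+(nd)^{-s}$.

*Second term.* The bias is at most of order $(\|\varphi\|+h^\beta)(g^\beta+m^{-\beta})$. By Lemma 2, its average over fold 0 is $O(bg^\beta+m^{-\beta})$. All means are bounded and $g\le h$, so the variance is at most of order $1/(ndg)+1/(d^2hg)$. By the choice of $g$, each of $bg^\beta$, $(ndg)^{-1/2}$ and $(d^2hg)^{-1/2}$ is at most
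$$(nd)^{-s}+b(b^2d^2h)^{-s}=(nd)^{-s}+b^\nu(d^2h)^{-s}.$$

*Third term.* Put $h_*=2^{-J}h^2$. Then $h_*\asymp(d^2\lambda)^{-\nu}$ and $1\le J+1\lesssim\lambda$. Coordinatewise,
$$\sum_{j\ge1}\mathrm ED_j^p=\theta-\mathrm EX_h^p+O(m^{-\beta}).$$
Therefore
$$|\mathrm ET_3-Q_3|\lesssim m^{-\beta}+h^{2\beta}\sum_{j+k>J}2^{-(j+k)\beta}\lesssim m^{-\beta}+\lambda h_*^\beta .$$

The centered variable $T_3-\mathrm ET_3$ has two parts that are linear in the noise and one that is bilinear. Since $\sum_k\|\mathrm ED_k^p\|\lesssim h^\beta$, each linear part has standard deviation at most of order
$$h^\beta\sum_{j=1}^J\Bigl(\frac{2^j}{N\mu h}\Bigr)^{1/2}\lesssim\Bigl(\frac{\mu h^{2\beta+1}}{d^2h_*}\Bigr)^{1/2}\le(d^2h_*)^{-1/2},$$
where we used (3). The bilinear part has variance at most of order
$$\frac1{d^2h^2}\sum_{j+k\le J}\ \sum_{j'+k'\le J}2^{\min(j,j')+\min(k,k')} .$$
Each summand is at most $(2^{j+k}+2^{j'+k'})\,2^{-(|j-j'|+|k-k'|)/2}$. So the double sum is at most of order $\sum_{j+k\le J}2^{j+k}\lesssim\lambda2^J$, and the variance is $O\{\lambda/(d^2h_*)\}$.

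Both $\lambda h_*^\beta$ and $\{\lambda/(d^2h_*)\}^{1/2}$ are of order $d^{-2s}\lambda^{1-s}$. ∎

*Proof of Theorem 1.* We first show that the bound in Lemma 3 is $O(\Psi)$.

Suppose $h=c_0/m$. By (3), $(d^2h)^{-s}\le d^{-s}\le h^\beta$ and $d^{-2s}\lambda^{1-s}\lesssim d^{-2s}(dh^{2\beta+1})^{2s}=h^{2\beta}$. Both are $O(m^{-\beta})$.

Otherwise $h\le H_\Lambda$, so $\lambda\lesssim\log\Lambda$, and it remains to bound $b^\nu(d^2h)^{-s}$. If $\mu h\ge1$, this term is at most $(nd)^{-s}$. If $\mu h<1$, then (4) applies. For $\mathcal F_{\rm all}$ we have $h=H$, and the term equals $d^{-2s}H^{-s}=d^{-2s}\Gamma$. For the other two classes, $\Lambda\le dH$ gives $\Gamma=(H_\Lambda/H)^{1/2}$, and the term equals
$$d^{-2s}(H_\Lambda/h)^{1/2}=d^{-2s}\max(1,\Gamma).$$
Hence $\mathrm E|\hat Q-Q|\lesssim\Psi$.

Since $\Pi$ has rank at most six, Lemma 1 gives
$$\mathrm E\|\Pi(X^1_{g_0}-\theta)\|^2\lesssim m^{-2\beta}+g_0^{2\beta}+\frac1{N\mu g_0}\lesssim m^{-2\beta}+(nd)^{-2s},$$
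and the same holds for $\Pi_0$. Thus $\mathrm E|\hat V-V|+\mathrm E|\hat B-B|\lesssim\Psi$. Finally, $0\le B\le V$, so on $\{V\ge1/20\}$ we have $|\hat R^2-R^2|\le20(|\hat B-B|+|\hat V-V|)$. ∎

### A.2 Proof of Theorem 2

We begin with a block structure that is hard to distinguish from independent edge signs. For an integer $r\ge1$, let $\mathcal X=\{\pm1\}\times\mathbb F_2^r\times\mathbb F_2^r$. Define a symmetric kernel on $\mathcal X$ by
$$\omega\bigl((\varsigma,\mathbf a,\mathbf b),(\varsigma',\mathbf a',\mathbf b')\bigr)=\varsigma\varsigma'(-1)^{\mathbf a\cdot\mathbf b'+\mathbf a'\cdot\mathbf b}.$$
We identify a graph $G$ on $\{1,\dots,n\}$ with its set of edges.

**Lemma 4.** Let $z_1,\dots,z_n$ be independent and uniform on $\mathcal X$, and put $\omega_G=\prod_{\{i,j\}\in G}\omega(z_i,z_j)$. If $0\le11n\eta\le\min(n,r/2)$, then
$$\sum_G\eta^{|G|}(\mathrm E\omega_G)^2\le1+2^{-r}.$$

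*Proof.* The empty graph contributes 1. Averaging over the signs $\varsigma_i$ gives zero unless all degrees of $G$ are even. For such a graph, let $\mathsf A$ be its adjacency matrix over $\mathbb F_2$, and let $k$ be the rank of $\mathsf A$. With $x,y$ independent and uniform on $\mathbb F_2^n$,
$$\mathrm E\omega_G=\bigl\{\mathrm E(-1)^{x^\top\mathsf Ay}\bigr\}^r=\Pr(\mathsf Ay=0)^r=2^{-rk}.$$
A nonempty even graph has $k\ge2$. If it has $v$ non-isolated vertices, then $v\ge3$ and $|G|\ge v$.

Put $\kappa=11n\eta$ and $\bar v=\max(v,\kappa)\le n$. Then
$$\eta^{|G|}\le\Bigl(\frac{\bar v}{11n}\Bigr)^v\Bigl(\frac\kappa{\bar v}\Bigr)^{|G|},\qquad \binom nv\Bigl(\frac{\bar v}{11n}\Bigr)^v\le11^{-v}\exp(v+\kappa)\le4^{-v}\exp(\kappa).\tag{5}$$

Now fix the set of non-isolated vertices. Let $U$ index $k$ rows that form a basis of the row space of $\mathsf A$. Then $\mathsf A=\mathsf C\mathsf A_{U\cdot}$ for some matrix $\mathsf C$, and so $\mathsf A_{\cdot U}=\mathsf C\mathsf A_{UU}$. By symmetry $\mathsf A_{\cdot U}$ has rank $k$. Hence $\mathsf A_{UU}$ is invertible and
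$$\mathsf A=\mathsf A_{\cdot U}\mathsf A_{UU}^{-1}\mathsf A_{U\cdot}.$$
Thus $G$ is determined by $U$ and by its edges that meet $U$.

There are at most $2^v$ choices of $U$, and at most $kv$ possible edges meet it. Since $\kappa/\bar v\le1$, the sum of $(\kappa/\bar v)^{|G|}$ over these graphs of rank $k$ is at most
$$2^v(1+\kappa/\bar v)^{kv}\le2^v\exp(\kappa k).$$
Combine this with (5), and note that $\kappa(k+1)\le3rk/4$. The nonempty graphs contribute at most
$$\sum_{v\ge3}2^{-v}\sum_{k\ge2}4^{-rk}\exp\{\kappa(k+1)\}\le\frac14\sum_{k\ge2}(0.53)^{rk}\le2^{-r}.\qquad∎$$

**The two graphons.** Let $f_0$ equal $1$ on $[0,1/4)^2$, equal $1/2$ on $[1/2,1]^2$, and vanish elsewhere, at all times. Let $\sigma=1$ on $[0,1/2)$ and $\sigma=2$ on $[1/2,1]$. Call a node *active* if its status is 2, and call a pair active if both its nodes are. Fix an infinitely differentiable $\psi:\mathbb R\to[0,1]$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $(-1,1)$.

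Given integers $L,r\ge1$, divide $[1/2,1]$ into $K_*=2^{(2r+1)L}$ equal cells, indexed by $\mathcal X^L$. A point $x$ receives the labels $z_1(x),\dots,z_L(x)$ of its cell.

We also need an envelope $\tau$, which vanishes on $[0,1/2)$. For $\mathcal F_{\rm all}$ and $\mathcal F_K$, let $\tau=1$ on $[1/2,1]$. For $\mathcal F_{\rm Lip}$, let $\tau$ on each cell be the copy of $\psi$ obtained by mapping the cell affinely onto $[-1,1]$.

Let $\mathcal I=\{\pm1,\dots,\pm L\}$. Given nonnegative functions $\gamma_j$ for $j\in\mathcal I$, with $\sum_j\sup_u\gamma_j(u)\le1/2$, define
$$f_\pm(x,y,u)=f_0(x,y)+\tau(x)\tau(y)\sum_{l=1}^L\omega\bigl(z_l(x),z_l(y)\bigr)\bigl\{\gamma_l(u)\pm\gamma_{-l}(u)\bigr\}.\tag{6}$$
These functions take values in $[0,1]$. With the constant envelope, they are block models with $K_*+2$ blocks. With the smooth envelope, they are Lipschitz on products of the three pieces $[0,1/4)$, $[1/4,1/2)$ and $[1/2,1]$, with constant at most
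$$CK_*\sum_j\sup_u\gamma_j(u).\tag{7}$$

Let $\mathcal G$ record, for every node, its piece and the value $\tau(\xi_i)$. We reveal $\mathcal G$ to the statistician. Given $\mathcal G$, all labels of the active nodes are independent and uniform on $\mathcal X$. For $e=\{i,i'\}$, write $\tau_e=\tau(\xi_i)\tau(\xi_{i'})$. For active $e$ and $l\ge1$, write $\omega_{le}=\omega(z_l(\xi_i),z_l(\xi_{i'}))$.

**Lemma 5.** Let $k$ range over the snapshots within the horizon. Suppose that numbers $\pi_{jk}>0$ satisfy $\sum_{j\in\mathcal I}\pi_{jk}\le1$ and $\gamma_j(t_k)\le\pi_{jk}/2$. Put
$$\eta_j=8\rho\sum_k\gamma_j(t_k)^2/\pi_{jk},$$
and assume that
$$11n\max_l(\eta_l+\eta_{-l})\le\min(n,r/2),\qquad N\sum_{l=1}^L\eta_l\eta_{-l}+L2^{-r}\le\frac15 .\tag{8}$$
Then, given $\mathcal G$, the laws of the data under $f_+$ and $f_-$ are at total variation distance at most $1/2$.

*Proof.* Only active pairs matter. Under $f_\pm$, put $\omega_{-l,e}=\pm\omega_{le}$.

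We first separate the time scales. Draw independent selectors $S_{ek}$, equal to $j\in\mathcal I$ with probability $\pi_{jk}$ and to 0 otherwise. If $S_{ek}=j\ne0$, draw $A_e^{(t_k)}$ with success probability
$$\rho\{1/2+\omega_{je}\tau_e\gamma_j(t_k)/\pi_{jk}\}.$$
If $S_{ek}=0$, use $\rho/2$. Averaging over the selectors recovers (6). Revealing them can only increase the total variation distance, so let $\mathbb P_\pm$ denote the joint laws of the selectors and the data.

Given the selectors and the labels, the observations of pair $e$ with selector $j$ have one of two laws, $p^+$ or $p^-$, according to the sign $\omega_{je}$. Put $\bar p=(p^++p^-)/2$ and write $p^\pm=(1\pm\phi_{je})\bar p$. Then $\mathrm E_{\bar p}\phi_{je}=0$, and
$$\zeta_{je}:=\mathrm E_{\bar p}\phi_{je}^2=\frac12\sum\frac{(p^+-p^-)^2}{p^++p^-}\le\sum\bigl(\sqrt{p^+}-\sqrt{p^-}\bigr)^2 .$$
The last sum is the squared Hellinger distance, which is subadditive over independent coordinates. For Bernoulli laws with parameters $\rho(1/2\pm x)$, it is at most $4\rho^2x^2\{1/\rho+1/(2-\rho)\}\le8\rho x^2$. Hence
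$$\zeta_{je}\le8\rho\sum_k\mathbf 1\{S_{ek}=j\}\,\gamma_j(t_k)^2/\pi_{jk}^2 .$$
Distinct selectors are independent, and one selector cannot take two values. So for every set $\mathcal T$ of indices $(j,e)$,
$$\mathrm E\prod_{(j,e)\in\mathcal T}\zeta_{je}\le\prod_{(j,e)\in\mathcal T}\eta_j .$$

Let $\mathbb P_0$ be the law with the same selectors under which the groups of observations indexed by $(j,e)$ are conditionally independent, each with its law $\bar p$. Observations with selector 0 keep their law. This reference law is the same for both graphons. The likelihood ratio of $\mathbb P_\pm$ with respect to $\mathbb P_0$ is the average over the labels of $\prod_{j,e}(1+\omega_{je}\phi_{je})$. Expanding it in orthogonal terms gives
$$1+\chi^2(\mathbb P_\pm,\mathbb P_0)=\sum_{\mathcal T}\Bigl(\mathrm E\prod_{\mathcal T}\zeta_{je}\Bigr)\Bigl(\mathrm E\prod_{\mathcal T}\omega_{je}\Bigr)^2\le\mathrm E\prod_{j,e}(1+\eta_j\omega_{je}\omega'_{je}),$$
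where $\omega'$ is an independent copy of the array $\omega$.

Labels with different $l$ are independent, and $\omega_{-l,e}\omega'_{-l,e}=\omega_{le}\omega'_{le}$. The right side therefore equals
$$\prod_{l=1}^L\mathrm E\prod_e\bigl\{1+\eta_l\eta_{-l}+(\eta_l+\eta_{-l})\omega_{le}\omega'_{le}\bigr\}\le\prod_{l=1}^L\Bigl[(1+\eta_l\eta_{-l})^N\sum_G(\eta_l+\eta_{-l})^{|G|}(\mathrm E\omega_G)^2\Bigr].$$
By Lemma 4 and (8), this is at most $\exp(1/5)<5/4$. Total variation is at most $\frac12\sqrt{\chi^2}$, so each of $\mathbb P_\pm$ is within $1/4$ of $\mathbb P_0$. ∎

**Lemma 6.** Put $\epsilon=\sum_{l=1}^L\gamma_l(t)\gamma_{-l}(t)$. Suppose that the conditions of Lemma 5 hold, and that $n$ and $n\epsilon$ exceed a large absolute constant. Then every estimator of $R^2$ or of $V$ has risk $\gtrsim\epsilon$ under one of $f_\pm$.

*Proof.* Let $W=V-B$ be the within-group variance. Let $\theta^0,B_0,W_0$ be the quantities associated with $f_0$; they are determined by $\mathcal G$. By the law of large numbers, $(B_0,W_0)\to(11/256,12/256)$, and $\|\tau\|^2=N^{-1}\sum_e\tau_e^2$ has a limit of at least $1/16$. The law of $\tau(\xi_i)$ does not depend on $K_*$. So for large $n$, the event
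$$\mathcal E=\{\min(B_0,W_0,\|\tau\|^2)\ge1/30\}$$
has probability at least $1/2$. Condition on a value of $\mathcal G$ in $\mathcal E$.

The perturbation $\Delta=\theta-\theta^0$ is supported on the active group, where $\theta^0$ is constant. Hence
$$W=W_0+\|\Delta\|^2-\|\Pi\Delta\|^2,\qquad |B-B_0|\le2\|\Pi\Delta\| .$$
Because of the signs $\varsigma$, the variables $\omega_{le}$ with $l\ge1$ are centered and orthonormal. So are the products $\omega_{le}\omega_{l'e}$ with $1\le l<l'$. It follows that
$$\mathrm E\|\Pi\Delta\|^2\le\frac1N,\qquad \mathrm{Var}\|\Delta\|^2\le\frac2N,\qquad \mathrm E\|\Delta\|^2=\|\tau\|^2\sum_l\{\gamma_l(t)\pm\gamma_{-l}(t)\}^2 .$$
By Chebyshev's inequality, under $f_\pm$ the pair $(B,W)$ lies within $C/n$ of a point $(B_0,W_\pm)$ with probability at least $0.9$. Here $W_\pm\ge W_0$ and $W_+-W_-=4\|\tau\|^2\epsilon$. On this event $V\ge1/20$.

The two values $B_0/(B_0+W_\pm)$ differ by at least $c_1\epsilon$, for an absolute constant $c_1>0$. If $n\epsilon$ is large, then on the same event $R^2$ is within $c_1\epsilon/4$ of the corresponding value.

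Given an estimator, consider the test that chooses the nearer of these two values. By Lemma 5, its two error probabilities sum to at least $1/2$. So the two probabilities of a loss of at least $c_1\epsilon/4$ sum to at least $0.3$. Integrating over $\mathcal E$ proves the claim for $R^2$. For $V$, use the two values $B_0+W_\pm$ instead. ∎

We also need a fact about temporal smoothness.

**Lemma 7.** Let $h_j$ be finitely many positive numbers, any two of which differ by a factor of at least 2, and let $|\alpha_j|\le1$. Then
$$F(u)=\sum_j\alpha_jh_j^\beta\,\psi\{(u-t)/h_j\}$$
satisfies $|F^{(\ell)}(u)-F^{(\ell)}(u')|\le C|u-u'|^{\beta-\ell}$, where $C$ depends only on $\beta$ and $\psi$.

*Proof.* The derivative of order $\ell+1$ of the $j$th summand vanishes unless $h_j/2<|u-t|<h_j$. These sets are disjoint, so $|F^{(\ell+1)}(u)|\le C|u-t|^{\beta-\ell-1}$. Integrate this bound, using $0<\beta-\ell\le1$. ∎

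*Proof of Theorem 2.* It suffices to match a largest term of (2), where a tie involving $m^{-\beta}$ is resolved in favor of the other term. Below, $c>0$ is a sufficiently small constant, and $C_0$ is chosen large after $c$. By Lemma 7, every graphon we use satisfies Assumption 1.

**Cases 1 and 2: the largest term is $m^{-\beta}$ or $(nd)^{-s}$.** Reveal all the latent positions. Compare $f_0$ with the graphon obtained by adding $ca^\beta\psi\{(u-t)/a\}$ on $[1/2,1]^2$. Both belong to all three classes.

Put $x=ca^\beta$. Let $\varpi$ be the fraction of active pairs and $\bar\theta^0$ the mean of $\theta^0$. The perturbation leaves $W$ unchanged and increases $B$ by
$$2x\varpi(1/2-\bar\theta^0)+x^2\varpi(1-\varpi).$$
Since $\varpi\to1/4$, $\bar\theta^0\to3/16$ and $(B_0,W_0)\to(11/256,12/256)$, with probability at least $1/2$ both $V$ and $R^2$ change by $\gtrsim x$, while $V\ge1/20$.

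In Case 1, take $a=1/(4m)$. By the hypothesis on $t$, the two laws of the data coincide. In Case 2, take $a=(nd)^{-\nu}$, which is then at least $1/m$. At most $3ma$ snapshots are affected, so the Kullback–Leibler divergence is at most $3ma\cdot N\cdot4\rho x^2\le6c^2$. In both cases, Pinsker's inequality and the testing argument of Lemma 6 give a risk $\gtrsim a^\beta$.

**Case 3: the largest term is $d^{-2s}(\log\Lambda)^{1-s}$.** Compare it with the first two terms, and recall that $\Lambda\le d$. This gives $m\ge d^{2\nu-o(1)}$ and $n\ge d^{1-o(1)}$ as $d\to\infty$. In (6), take
$$L=\Bigl\lfloor\frac\nu2\log_2\Lambda\Bigr\rfloor,\qquad r=\lceil\sqrt\Lambda\,\rceil,\qquad h_j=2^j(d\sqrt L)^{-\nu},\qquad \gamma_j(u)=ch_j^\beta\,\psi\Bigl(\frac{u-t}{h_j}\Bigr).$$
Then $d^{-3\nu/2-o(1)}\le h_j\le d^{-\nu/2}$ for all $j\in\mathcal I$. In particular, $mh_j\ge L$ and $\sum_j\sup_u\gamma_j(u)\lesssim d^{-s/2}$.

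We have $\log K_*=O(\sqrt\Lambda\log\Lambda)=o(\Lambda)$. For $\mathcal F_K$, this gives $K_*+2\le K$. For $\mathcal F_{\rm Lip}$, it gives $K_*=d^{o(1)}$, so (7) tends to zero. Thus $f_\pm\in\mathcal F$. With the smooth envelope, latent derivatives of any fixed order $i\ge1$ are $O(K_*^id^{-s/2})=o(1)$, which justifies Remark 2.

Choose
$$\pi_{jk}=\frac1{4L}+\frac18\Bigl(\frac{|t_k-t|}{h_j}\Bigr)^{1/2}\mathbf 1\{|t_k-t|\le h_j\}.$$
Then $\sum_j\pi_{jk}\le\frac12+\frac18(1-2^{-1/2})^{-1}<1$. Also $\gamma_j(t_k)\le d^{-s/2}\le1/(8L)\le\pi_{jk}/2$.

For each integer $i\ge0$, at most two design points have their distance from $t$ in $[i/m,(i+1)/m)$. Therefore
$$\sum_{k:\,|t_k-t|\le h_j}\frac1{\pi_{jk}}\le8L+16\sum_{1\le i\le mh_j}\Bigl(\frac{mh_j}i\Bigr)^{1/2}\le40\,mh_j ,$$
and
$$\eta_j\le320c^2\mu h_j^{2\beta+1}=\frac{320c^2\,2^{j/\nu}}{n\sqrt L}.$$
It follows that
$$N\sum_l\eta_l\eta_{-l}\le(320c^2)^2,\qquad n\eta_j\le320c^2\sqrt\Lambda\le320c^2\min(n,r).$$
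Since $L2^{-r}\to0$ as $\Lambda\to\infty$, condition (8) holds. Finally,
$$\epsilon=c^2L(d\sqrt L)^{-2s}=c^2d^{-2s}L^{1-s},$$
and $n\epsilon\ge d^{\nu-o(1)}$ is large. Lemma 6 gives the required bound, because $L\asymp\log\Lambda$.

**Case 4: the largest term is $d^{-2s}\Gamma$.** Put
$$y=\min(dH,\Lambda)\ge1,\qquad b_*=\{y/(dH)\}^{1/2}\le1,\qquad a=(yd)^{-\nu}.$$
Then $b_*a^\beta=d^{-2s}b_*^\nu H^{-s}=d^{-2s}\Gamma$. Comparison with $m^{-\beta}$ gives $ma\ge1$. Comparison with $(nd)^{-s}$, together with $\Gamma\le H^{-s}$, gives $n\ge dH\ge d^{2s}$. In particular $y\le\min(n,\Lambda)$.

In (6), take
$$L=1,\qquad r=\lfloor s\Lambda/2\rfloor,\qquad \gamma_1\equiv cb_*,\qquad \gamma_{-1}(u)=ca^\beta\,\psi\Bigl(\frac{u-t}a\Bigr).$$
Here $K_*\le2\exp(0.7s\Lambda)$. For $\mathcal F_K$, this gives $K_*+2\le K$. For $\mathcal F_{\rm Lip}$, we have $K_*\le2d^{0.7s}$ and $b_*+a^\beta\le2d^{-s}\sqrt{\log d}$, so (7) tends to zero. Thus $f_\pm\in\mathcal F$.

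Take $\pi_{jk}=1/2$. At most $3mH$ snapshots lie within the horizon, and at most $3ma$ lie in the support of $\gamma_{-1}$. Hence
$$n\eta_1\le48c^2b_*^2dH=48c^2y,\qquad n\eta_{-1}\le48c^2da^{2\beta+1}=48c^2/y .$$
Since $1\le y\le\min(n,\Lambda)$, condition (8) holds. Finally, $\epsilon=c^2d^{-2s}\Gamma$. Because this term is the largest,
$$n\epsilon\ge c^2nd^{-2s}(\log\Lambda)^{1-s}\ge c^2(\log\Lambda)^{1-s},$$
which is large. Lemma 6 completes the proof. ∎
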